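# Balancing Asymptotic and Multi-Round Efficiency Guarantees in Set Covering Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility design for a multi-agent system can be judged by its equilibria or by the states visited on the way to them. For set covering games, Konda, Chandan, Grimsman and Marden found the Pareto frontier between the price of anarchy $C\in[1/2,1-1/e]$ and the efficiency after one round of best responses. We treat all later rounds in their model, in which arbitrarily many agents share one nonnegative utility rule and update in a fixed order from the null action. For every $C$, we determine the best efficiency that can be guaranteed at all times after the first round. For each fixed number of rounds $k$, we give the frontier in closed form when $C\le 41/65$, which is about 99% of the range, and within a factor $1+2^{(1-k)/2}$ elsewhere. Additional rounds never improve the optimal guarantee, and they lower it exactly when $(19-\sqrt{11})/25<C<1-1/e$. A design with optimal price of anarchy has worst-case efficiency zero after any fixed number of rounds.

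## I. Introduction

Utility design turns a distributed optimization problem into a game. Each agent receives a local objective, and the system is left to follow the agents' best responses. The usual measure of such a design is the price of anarchy, the efficiency of its worst equilibrium. In set covering games its best possible value is $1-1/e$ [4], and it is known exactly for every nonnegative utility rule [5].

A system may have to operate long before it reaches equilibrium. Konda, Chandan, Grimsman and Marden [1] showed that no rule guarantees more than $1/2$ after $k$ rounds of best responses. Their main theorem gives the best guarantee after *one* round among rules with a prescribed price of anarchy. Their later papers [2], [3] treat submodular resource allocation games and bound the $k$-round efficiency with no constraint on the price of anarchy, but the frontier they give is still the one-round frontier. These results leave open whether a good price of anarchy is costly only in the first round.

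Our methods draw on earlier work on best response walks. Relating first-round utilities to the potential is a standard idea from market sharing games [6], [7]. Combining best response inequalities through linear programming duality follows Bilò [8] and [1]. Layered games with a negligible boundary are a familiar source of lower bounds, as in [9].

For set covering games in the model of [1], this paper contributes:

1. the exact frontier between the price of anarchy and the efficiency guaranteed along the whole trajectory after the first round;
2. the exact $k$-round frontier for every $k$ when $C\le41/65$ or $C=1-1/e$, and bounds in between whose ratio tends to one exponentially in $k$;
3. the exact threshold at which the multi-round and one-round frontiers separate.

Section II gives the model and Section III the results. The proofs are in Section IV. Section V lists numerical values, and Section VI concludes.

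## II. Model

### A. Set Covering Games and Best Response Dynamics

A game has agents $1,\dots,n$ and finitely many resources $r$ with values $v_r\ge0$. An action is a set of resources, and each agent has its own set of actions, which includes the null action $\varnothing$. For a joint action $a$, the *load* $|a|_r$ is the number of agents using $r$. Welfare and utilities are
$$W(a)=\sum_{r:\,|a|_r\ge1}v_r,\qquad U_i(a)=\sum_{r\in a_i}v_rf(|a|_r).$$
The *utility rule* $f:\{1,2,\dots\}\to\mathbb R_{\ge0}$ is normalized by $f(1)=1$ and need not be monotone. Write $F(j)=\sum_{i\le j}f(i)$. A unilateral move changes the potential $\phi(a)=\sum_rv_rF(|a|_r)$ by exactly the change in the mover's utility.

All agents start at the null action. In each *round*, agents $1,\dots,n$ best respond in this order, with ties broken arbitrarily. Let $a^t$ be the joint action after round $t$, and let $a^{\rm opt}$ maximize $W$.

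### B. Price of Best Response and Price of Anarchy

The price of best response $\mathrm{PoB}(f,k)$ is the infimum of $W(a^k)/W(a^{\rm opt})$ over all runs of all games with $W(a^{\rm opt})>0$ and any number of agents. The price of anarchy $\mathrm{PoA}(f)$ is the corresponding infimum over pure Nash equilibria. A designer who does not know the stopping time can rely only on the *anytime* guarantee
$$\mathrm{PoB}(f,*)=\inf_{k\ge1}\mathrm{PoB}(f,k).$$
Paccagnan and Marden [5, Thm. 3] proved a formula for each $n$, which in the limit reads
$$\frac1{\mathrm{PoA}(f)}=1+\sup_{j\ge1}\max\{(j+1)f(j+1)-1,\ jf(j)-f(j+1),\ jf(j+1)\}.\tag{1}$$

Fix $C\in[1/2,1-1/e]$ and put $\chi=(1-C)/C$. Call $f$ *admissible* if $\mathrm{PoA}(f)\ge C$. The frontiers are
$$P_k(C)=\sup_{f\text{ admissible}}\mathrm{PoB}(f,k),\qquad k\in\{1,2,\dots\}\cup\{*\}.$$
Following [1], define the rule
$$g(1)=1,\qquad g(j+1)=\max\{jg(j)-\chi,\,0\}.$$
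Let $G(j)=\sum_{i\le j}g(i)$ and $S=\sum_jg(j)$, and let $J$ be the number of positive terms of $g$. In this notation, Theorem 2 and Lemma 2 of [1] state that $P_1(C)=1/(1+S)$.

This raises three questions:

- (a) Can more rounds recover the efficiency lost in the first?
- (b) Can they lose more?
- (c) Which admissible rule is best when the stopping time is unknown?

## III. Main Results

For $C<1-1/e$ the number $J$ is finite. Define
$$Q(m,b)=1+G(m)-g(b+1)+\chi\,(G(m)-G(b)),\qquad K(m,b)=G(m)-m\,g(b+1),$$
$$\Lambda=\min_{\alpha\ge0}\ \max_{1\le b\le m\le J}\{Q(m,b)+\alpha K(m,b)\}.\tag{2}$$
Thus $\Lambda$ is the value of a linear program in two variables. Also put
$$\delta=\max\{\chi S-1,\,0\},\qquad C^\star=\frac{19-\sqrt{11}}{25}\approx0.6273.$$
We will see that $\delta>0$ exactly when $C>C^\star$.

**Theorem 1.** *For every $C\in[1/2,1-1/e)$,*
$$P_*(C)=\mathrm{PoB}(g,*)=1/\Lambda.$$
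*Under $g$, the efficiency is at least $1/\Lambda$ at every step after the first round, even if the later steps are arbitrary unilateral moves that do not lower the mover's utility.*

The next theorem fixes the number of rounds.

**Theorem 2.**

*(a) If $1/2\le C\le41/65$, then for every $k\ge1$,*
$$P_k(C)=\mathrm{PoB}(g,k)=\Big[\,2+S-\frac1{1+\delta+\dots+\delta^{k-1}}\Big]^{-1}.$$

*(b) If $C^\star<C<1-1/e$, then for every $k\ge2$,*
$$\max\Big\{1+S+\frac{\delta}{4J},\ \frac{\Lambda}{1+2^{(1-k)/2}}\Big\}\le\frac1{P_k(C)}\le\Lambda.$$

*(c) If $\mathrm{PoA}(f)=1-1/e$, then $\mathrm{PoB}(f,k)=0$ for every $k\ge1$.*

*In particular, for each $k\ge2$ we have $P_k(C)\le P_1(C)$, with strict inequality exactly when $C^\star<C<1-1/e$.*

So the answer to question (a) is no, the answer to (b) changes at $C^\star$, and the rule $g$ answers (c). For $41/65<C<1-1/e$ and fixed $k\ge2$, we obtain bounds on $P_k(C)$ but not its exact value.

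Every best response along the runs of our worst-case games is unique. Both theorems therefore hold under any tie-breaking convention.

All the frontiers vanish as $C\to1-1/e$, and they do so at the same slow rate.

**Corollary 1.** *As $\Delta=1-1/e-C$ decreases to $0$, uniformly in $k\in\{1,2,\dots\}\cup\{*\}$,*
$$P_k(C)=\frac{e-1+o(1)}{\ln\ln(1/\Delta)}.$$

## IV. Proofs of Theorems 1 and 2

We first collect properties of $g$ and prove its guarantees. We then construct bad games for an arbitrary admissible rule $f$. Throughout,
$$h(b)=1-g(b+1),\qquad\theta=f(2),\qquad d=f-g.$$
By (1), an admissible rule satisfies
$$jf(j)-\chi\le f(j+1)\le\chi/j\le1\qquad(j\ge1).\tag{3}$$

### A. The rule $g$

**Lemma 1.**

1. *The rule $g$ is nonincreasing, $g(j+1)\le\chi/j$, and $\mathrm{PoA}(g)=C$. If $C<1-1/e$ then $J<\infty$. Otherwise $S=\infty$.*
2. *For $C<1-1/e$, we have $\delta>0$ if and only if $C>C^\star$. In that case $\chi<3/5$ and $J\ge4$.*
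3. *For $C<1-1/e$ and $\rho=\max\{\chi,1/S\}$, we have $h(b)\le\rho G(b)$ for all $b\ge0$.*
4. *If $f$ is admissible, then $d\ge0$, $d(j+1)\ge j\,d(j)$ for $j<J$, and $1-\chi\le\theta\le3\chi/4$.*

*Proof.* 1) Put $\varepsilon=\chi(e-1)-1\ge0$ and $\psi(j)=(j-1)!\sum_{l\ge j}1/l!$. Solving the recursion gives
$$g(j)=\max\{\chi\psi(j)-\varepsilon(j-1)!,\,0\},\qquad\frac1j\le\psi(j)\le\frac1{j-1}\quad(j\ge2).\tag{4}$$
This proves the claims about $J$ and $S$, and the bound $jg(j+1)\le\chi$. That bound implies $jg(j)-\chi\le g(j)$, so $g$ is nonincreasing. Every term in the supremum in (1) is then at most $\chi$, and $g(1)-g(2)=\chi$.

2) Before truncation at zero, the first values of $g$ are
$$1,\quad1-\chi,\quad2-3\chi,\quad6-10\chi,\quad24-41\chi.$$
So $\chi S=\chi(2-\chi)\le1$ for $\chi\ge2/3$, and $\chi S=4\chi(1-\chi)\le1$ for $3/5\le\chi\le2/3$. For $\chi<3/5$ we have $\chi S\ge\chi G(4)=\chi(10-14\chi)$, with equality if $\chi\ge24/41$. On $\chi\ge1/(e-1)$, this quadratic exceeds $1$ exactly when $\chi<(5+\sqrt{11})/14\approx0.594$, that is, when $C>C^\star$.

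3) The cases $b\le1$ and $b\ge J$ are immediate. For $b=J-1$, use $S(1-g(J))\le S-g(J)=G(J-1)$. Now let $2\le b\le J-2$.

- If $b=2$, then $\chi<3/5$ and $\chi G(2)-h(2)=1-\chi-\chi^2>0$.
- If $b=3$, then $\chi<24/41$ and $\chi G(3)-h(3)=5-6\chi-4\chi^2>0$.
- If $b\ge4$, then $\chi<24/41$ and $\chi G(b)\ge\chi G(4)>1$.

4) For $j<J$, subtract $g(j+1)=jg(j)-\chi$ from the first inequality in (3), and note that $d(1)=0$. For $j>J$ we have $d(j)=f(j)\ge0$. Finally, (3) gives $\theta\ge1-\chi$ and $2\theta\le\chi+f(3)\le3\chi/2$. ∎

### B. Guarantees

The next lemma compares the first-round choices with two alternatives: the optimum, and the joint action at which the system is eventually observed.

**Lemma 2.** *Let $C<1-1/e$ and use the rule $g$. If $\phi(a)\ge\phi(a^1)$, then $W(a^{\rm opt})\le\Lambda W(a)$. If $\delta=0$, then $\Lambda=1+S$.*

*Proof.* Put $b_r=|a^1|_r$ and $m_r=|a|_r$. The utilities that the agents receive at their moves in round one sum to $\phi(a^1)$. During that round the load of $r$ never exceeds $b_r$. Since each move is a best response and $g$ is nonincreasing, every joint action $z$ satisfies
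$$\sum_rv_r|z|_r\,g(b_r+1)\le\sum_rv_rG(b_r).$$
Taking $z=a^{\rm opt}$ gives
$$W(a^{\rm opt})\le\sum_rv_r\,[\,G(b_r)+h(b_r)\,].\tag{5}$$
Taking $z=a$ gives $\sum_rv_r[G(b_r)-m_rg(b_r+1)]\ge0$. By hypothesis, $\sum_rv_r[G(m_r)-G(b_r)]\ge0$. Add these two sums to the right side of (5), with multipliers $\alpha\ge0$ and $1+\rho+\alpha$. The result is $W(a^{\rm opt})\le\sum_rv_rH(m_r,b_r)$, where
$$H(m,b)=(1+\rho)G(m)+h(b)-\rho G(b)+\alpha\,[\,G(m)-mg(b+1)\,].$$
By Lemma 1(3), $H(0,b)\le0$. It remains to show that $H(m,b)\le\Lambda$ for $m\ge1$.

If $\delta=0$, then $\rho=1/S$, and $\alpha=0$ gives $H\le1+S$. Since $Q\le H$ for $b\le m$, we also get $\Lambda\le1+S$. The pair $(J,J)$ has $Q=1+S$ and $K=S$, so $\Lambda=1+S$.

If $\delta>0$, then $\rho=\chi$ and $H=Q+\alpha K$. Choose $\alpha$ optimal in (2). Replacing $m$ by $\min\{m,J\}$, or $b=0$ by $b=1$, does not decrease $H$. If $b>m$, then $H(m,b)\le1+S+\alpha S=H(J,J)$. All remaining pairs occur in (2). ∎

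For a fixed horizon we can also use the best responses of the later rounds. In the range $C^\star<C\le41/65$ we have $24/41\le\chi<(5+\sqrt{11})/14$, and so
$$J=4,\qquad1.68<S=10-14\chi<1.81,\qquad0<\delta\le\tfrac{95}{1681}<0.0566.\tag{6}$$
Write $Z=1+\delta+\dots+\delta^{k-1}$.

**Lemma 3.** *If $C^\star<C\le41/65$, then $1/\mathrm{PoB}(g,k)\le2+S-1/Z$.*

*Proof.* Since $h(0)=0$ and $1/2<h(p)\le1$ for $p\ge1$, the function $h$ is subadditive. We also claim that
$$h(p)+\delta h(q)\le\chi G(p+q)\qquad(p,q\ge0).\tag{7}$$
For $q=0$ this is Lemma 1(3). For $q\ge1$ and $p\ge3$, the right side is $1+\delta$. For $q\ge1$ and $p\le2$, add $h(p)\le\chi G(p)$ to $\delta\le\chi g(3)\le\chi g(p+1)$.

Let $O$ be the set of resources covered by $a^{\rm opt}$. For each $r\in O$, fix one agent that covers it in $a^{\rm opt}$. Let $p_t(r)$ and $q_t(r)$ count the users of $r$ in $a^t$ that come before and after this agent, with $q_0=0$. When the agent moves in round $t$, the resource has $p_t(r)+q_{t-1}(r)$ other users.

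The $j$th user of a resource in $a^t$ found at least $j-1$ other users there when it moved. So the utilities received at the moves of round $t$ sum to at most $\phi(a^t)\le\phi(a^k)\le SW(a^k)$. Comparing each move with the agent's action in $a^{\rm opt}$ gives
$$W(a^{\rm opt})\le SW(a^k)+\sum_{r\in O}v_r\,[\,h(p_t(r))+h(q_{t-1}(r))\,].$$
Multiply by $\delta^{t-1}$, sum over $t\le k$, and apply (7):
$$Z\,W(a^{\rm opt})\le ZS\,W(a^k)+\sum_{t<k}\delta^{t-1}\chi\,\phi(a^t)+\delta^{k-1}W(a^k).$$
Since $\chi\phi(a^t)\le(1+\delta)W(a^k)$, the right side is at most $(ZS+2Z-1)W(a^k)$. ∎

### C. Worst-case games

Fix $k$ and an admissible rule $f$. We describe a resource by a *word* $\omega$ over the letters $1,\dots,k,o$ that contains exactly one $o$. Positions stand for consecutive agents. A letter $t$ marks an agent that uses the resource in round $t$, and $o$ marks the agent that uses it in a benchmark joint action.

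In round $t$, position $p$ *sees* the letters $t$ to its left and the letters $t-1$ to its right. Let $\ell_t(\omega,p)$ be their number. For a finite family of words with weights $v_\omega\ge0$, define
$$u_t(s)=\sum_\omega v_\omega\sum_{p:\,\omega_p=s}f(\ell_t(\omega,p)+1),\qquad Y_t=\sum_\omega v_\omega-u_t(o).$$
Call the family *balanced at level $\Phi>0$* if the words containing $k$ have total weight $1$ and
$$u_t(s)\le u_t(t)=\Phi\qquad\text{for all }t\le k\text{ and }s\in\{1,\dots,k,o\}.$$

**Lemma 4.** *A balanced family gives $1/\mathrm{PoB}(f,k)\ge\Phi+\min_tY_t$. The bound is approached by games in which every best response during the first $k$ rounds is unique.*

*Proof.* Add the one-letter word $o$ with weight $\Phi-\max_tu_t(o)$. The family stays balanced, and its total weight becomes $\Phi+\min_tY_t$.

*Main agents.* Let $L$ be the largest word length and let $N\ge L$. There are $N+L-1$ main agents, each with actions named $1,\dots,k,o$ besides the null action. For each word $\omega$ and each $0\le i<N$, create a resource of value $v_\omega$. For every position $p$, put this resource in action $\omega_p$ of agent $i+p$.

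We intend every main agent to play action $t$ in round $t$. Suppose play has gone as intended until agent $j$ moves in round $t$. If $L\le j\le N$, the agent occupies each position of each word exactly once, so these resources give its action $s$ utility $u_t(s)$. Thus action $t$ is weakly best. The other $2L-2$ agents are *boundary* agents. For them, these resources give each action a utility in $[0,\Phi]$.

*Clocks.* We give each main agent its own gadget, which favors action $t$ in round $t$. For $1\le s\le k$ it has a resource $r_s$ of value $1$ and a resource $r_s'$ of value $(1+\theta)/2$. Recall that $\theta<1$. The agent's action $t$ contains $r_s$ for $s\ge t$ and $r_s'$ for $s<t$.

The gadget also has helper agents $k,k-1,\dots,1$, who move in this order after all main agents. Put $\kappa=(1-\theta)/4$, and create resources $z_s$ of value $\kappa^s$ for $2\le s\le k+1$. Helper $s$ has these non-null actions:

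- *on*, consisting of $r_s$, $z_{s+1}$ and a private resource of value $(1+\theta)\kappa^s/2$;
- *off* (only for $s\ge2$), consisting of $z_s$ and a private resource of value $\theta$.

We intend helper $s$ to be off before round $s$ and on from round $s$ onward. Helper $1$ strictly prefers on to the null action. Let $s\ge2$, and assume intended play so far.

In a round $t<s$, the main agent uses $r_s$ and no other agent uses $z_s$. Off gives $\theta+\kappa^s$, while on gives at most $\theta+(1+\theta)\kappa^s/2+\kappa^{s+1}$, which is smaller. In a round $t\ge s$, helper $s-1$ uses $z_s$. Off gives $\theta+\theta\kappa^s$, while on gives at least $\theta+(1+\theta)\kappa^s/2$, which is larger. So the helper's intended action is its unique best response.

When the main agent moves in round $t$, the resource $r_s$ is therefore worth $1$ to it for $s\ge t$ and $\theta$ for $s<t$. Action $t$ takes the better member of every pair $r_s,r_s'$. Within the gadget, it beats every other action by at least $(1-\theta)/2$.

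Scale the gadget by $4\Phi/(1-\theta)$ for boundary agents and by $1/N$ for the others. By induction over the moves, every intended move is the unique best response. The total value of the gadgets is bounded independently of $N$, so $W(a^k)\le N+O(1)$. If all main agents play $o$, the welfare is at least $N(\Phi+\min_tY_t)$. Let $N\to\infty$. ∎

Our basic words are the *block words*
$$B(m,b,c)=1^b\,2^b\cdots(k-1)^b\,k^c\,o\,k^{m-c},\qquad1\le b,c\le m,$$
where exponents denote repetition. With unit weight, such a word contributes as follows.

- For $s<k$, it adds $F(b)$ to $u_t(s)$ if $s\in\{t-1,t\}$. Otherwise it adds $bf(b+1)$, which is at most $1\le F(b)$ by (3).
- It adds $mf(b+1)$ to $u_t(k)$ for $t<k$, and $F(m)$ to $u_k(k)$.
- It adds $1-f(b+1)$ to $Y_t$ for $t<k$, and $1-f(c+1)$ to $Y_k$.

In particular, $B(m,m,m)$ alone is balanced at level $F(m)$. Letting $m\to\infty$ and using (3),
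$$1/\mathrm{PoB}(f,k)\ge1+F(\infty)\ge1+S\qquad(k\ge1).\tag{8}$$

To go beyond (8), we add resources that are covered in early rounds and abandoned in the last.

**Lemma 5.** *Let $C^\star<C<1-1/e$ and $k\ge2$. Take a finitely supported distribution of block words with $\mathbb E[mf(b+1)]\le\mathbb E F(m)$. Put $\Phi=\mathbb EF(m)$ and $w=\mathbb E[F(m)-F(b)]$. Let $y_1,\dots,y_k\in(0,1)$ satisfy*
$$y_t(1-y_{t+1})=\theta(1-y_t)y_{t+1}\qquad(t<k).\tag{9}$$
*Then*
$$\frac1{\mathrm{PoB}(f,k)}\ge1+\Phi+\min\big\{(1-\theta)w(1-y_1)-\mathbb Ef(b+1),\ \ (1-\theta)wy_k-\mathbb Ef(c+1)\big\}.$$

*Proof.* Here $\chi<3/5$, so $\theta>2/5$ and $f(j)\le1/2$ for all $j\ge2$. By (9), the odds $y_t/(1-y_t)$ grow by the factor $1/\theta$ at each step. Hence $y_t$ is increasing.

Draw independent bits $\sigma_1,\dots,\sigma_k$ with $\Pr(\sigma_t=1)=y_t$, and form a word as follows. To the left of $o$, list in increasing order the letters $s<k$ with $\sigma_s=0$. To the right of $o$, list in increasing order the letters $s<k$ with $\sigma_{s+1}=1$. We compute the expected contributions of this random word. Let $n_s$ be the number of copies of $s$. By (9),
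$$\Pr(n_s=0)=\theta\Pr(n_s=2),\qquad\text{so}\qquad\mathbb EF(n_s)=1.$$

*The letter $o$.* In round $t$ it sees the left copy of $t$ if $\sigma_t=0$ and $t<k$. It sees the right copy of $t-1$ if $\sigma_t=1$ and $t>1$. It sees nothing else. The contribution to $Y_t$ is thus $(1-\theta)(1-y_1)$ for $t=1$, $(1-\theta)y_k$ for $t=k$, and $1-\theta$ otherwise.

*Letters $s<k$ with $s\in\{t-1,t\}$.* No letter $t$ precedes a letter $t-1$, since this would require both $\sigma_t=0$ and $\sigma_t=1$. The contribution to $u_t(s)$ is therefore $\mathbb EF(n_s)=1$.

*Other letters $s<k$.* A copy of $s$ can be present and see nothing in round $t$ only in the following events.

| Copy | It sees at least | Necessary event |
|---|---|---|
| left, $s>t$ | what $o$ sees | $t=1,\ \sigma_1=1,\ \sigma_s=0$ |
| right, $s>t$ | all letters $t$ | $\sigma_t=1,\ \sigma_{t+1}=0$ |
| left, $s<t-1$ | all letters $t-1$ | $\sigma_{t-1}=1,\ \sigma_t=0$ |
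| right, $s<t-1$ | what $o$ sees | $t=k,\ \sigma_{s+1}=1,\ \sigma_k=0$ |

Each event has probability at most $y_i(1-y_j)\le1/4$ for some $i<j$. Similarly, $\mathbb En_s=1+(1/\theta-1)\Pr(n_s=0)\le3/2$. A copy that sees some letter contributes at most $1/2$. The contribution to $u_t(s)$ is therefore at most
$$\tfrac12\cdot\tfrac32+\tfrac12\big(\tfrac14+\tfrac14\big)=1.$$

Now weight the block words by their probabilities, and the random words by $w$ times their probabilities. For $s<k$ we get $u_t(s)\le\mathbb EF(b)+w=\Phi$, with equality when $s=t$. The hypothesis gives $u_t(k)\le u_k(k)=\Phi$. Finally, $u_t(o)\le1+w\le\Phi$. The family is balanced, and Lemma 4 gives the claim. ∎

Raising a value of the utility rule can help as well as hurt, so $f\ge g$ does not by itself show that $g$ is optimal. The next proof uses the rapid growth of $d$ from Lemma 1(4).

**Lemma 6.** *If $C^\star<C<1-1/e$ and $k\ge2$, then every admissible $f$ satisfies*
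$$\frac1{\mathrm{PoB}(f,k)}\ge\max\Big\{\frac{\Lambda}{1+2^{(1-k)/2}},\ 1+S+\frac\delta{4J}\Big\}.$$

*Proof.* *First bound.* By linear programming duality applied to (2), some distribution of pairs $1\le b\le m\le J$ has $\mathbb EQ=\Lambda$ and $\mathbb EK\ge0$. A pair with $b\ge m-1$ has $Q\le1+S$ and $K\le S$, so we may replace it by $(J,J)$. Define
$$Q_f(m,b)=1+F(m)-f(b+1)+(1-\theta)(F(m)-F(b)),\qquad K_f(m,b)=F(m)-mf(b+1).$$

Consider a pair with $b\le m-2$. By Lemma 1(4),
$$F(m)-G(m)\ge d(m-1)+d(m)\ge m\,d(m-1)\ge m\,d(b+1).\tag{10}$$
Hence $K_f\ge K$. Moreover, $1-\theta=\chi-d(2)>0$ and $G(m)-G(b)\le m-1$, so
$$(1-\theta)(F(m)-F(b))\ge\chi(G(m)-G(b))-(m-1)d(2).$$
Together with (10) and $d(2)\le d(b+1)$, this gives $Q_f\ge Q$.

Next replace $(J,J)$ by a pair $(m,m)$ with $K_f(m,m)\ge S$, which implies $Q_f(m,m)\ge1+S$. Such an $m$ exists in each case:

- If $F(\infty)=S$, then $f=g$, and we take $m=J$.
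- If $S<F(\infty)<\infty$, summability gives $\liminf_m mf(m+1)=0$.
- If $F(\infty)=\infty$, we use $mf(m+1)\le1$.

We now have $\mathbb EK_f\ge0$ and $\mathbb EQ_f\ge\Lambda$. Apply Lemma 5 with $c=b$ and odds $y_t/(1-y_t)=\theta^{(k+1)/2-t}$. Then
$$1-y_1=y_k=\frac1{1+\theta^{(k-1)/2}}\ge\frac1{1+2^{(1-k)/2}}.$$
Since $1+F(m)-f(b+1)\ge0$, the resulting bound is at least $y_k\mathbb EQ_f\ge y_k\Lambda$.

*Second bound.* Use $B(J,1,J)$ with probability $1/J$, and $B(J,J,J)$ otherwise. Lemma 5 applies because
$$\mathbb E[mf(b+1)]=\theta+(J-1)f(J+1)\le\theta+1\le F(J).$$
Since $\delta=\chi(S-1)-(1-\chi)$, we may take $y_1=\delta/(2\chi(S-1))\in(0,1/2)$. We have $y_k\ge y_1$ and
$$(1-\theta)w\ge\frac{\chi(S-1)}J-d(2),\qquad\mathbb Ef(b+1)\le\frac{1-\chi}J+d(2)+f(J+1).$$
Both terms of the minimum in Lemma 5 are thus at least $\delta/(2J)-2d(2)-f(J+1)$. Also $\Phi\ge S+d(2)+d(3)\ge S+2d(2)$. Therefore
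$$1/\mathrm{PoB}(f,k)\ge1+S+\delta/(2J)-f(J+1).$$
By (8), we also have $1/\mathrm{PoB}(f,k)\ge1+S+f(J+1)$. Average the two inequalities. ∎

The last construction matches Lemma 3.

**Lemma 7.** *If $C^\star<C\le41/65$, then every admissible $f$ satisfies $1/\mathrm{PoB}(f,k)\ge2+S-1/Z$.*

*Proof.* Since $1/Z\ge1-\delta$, the claim follows from (8) if $k=1$ or $F(\infty)\ge S+\delta$. Assume neither holds, and put
$$D=F(4)-S,\qquad\tau=F(8)-F(4),\qquad\eta=f(5).$$
Then $D\ge0$, $0\le\eta\le\tau$ and $D+\tau<\delta$. We use (6) and $\theta\le0.45$ throughout.

Let $x_0=0$ and $x_t=(\delta^{k-t}+\dots+\delta^{k-1})/Z$ for $1\le t<k$. Then $x_{k-1}=1-1/Z\le\delta$ and $\delta x_t-x_{t-1}=\delta^k/Z$. Hence
$$1+\delta-\delta x_t+x_{t-1}=2-1/Z\qquad(1\le t<k).\tag{11}$$
Put $X_t=x_t/(1-\eta)$ for $0\le t<k-1$, and $X_{k-1}=(x_{k-1}+\eta)/(1-\eta)$. These numbers increase with $t$ and are at most $2\delta/(1-\delta)<0.12$. Their sum is below $0.13$, because $x_{t-1}\le\delta x_t$. The numbers
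$$w_t=\Phi-1-F(8)X_t\quad(1\le t<k),\qquad\text{where}\quad\Phi=S+D+3\delta\eta+\delta\tau/2,$$
decrease with $t$ and exceed $0.68-1.87\cdot0.12>0.45$. Set $w_k=0$. The family consists of:

1. the words $B(m,1,4)$ for $m=4,5,8$, with weights $1-7\delta/2$, $3\delta$ and $\delta/2$;
2. the words $t^4\,o\,t^4$, with weights $X_t$, for $1\le t<k$;
3. the words $1\,2\cdots t\,o$, with weights $w_t-w_{t+1}$, for $1\le t<k$.

*Balance.* The words of type 1 give $u_k(k)=\Phi$. For $s<k$ with $s\in\{t-1,t\}$, we have $u_t(s)=1+F(8)X_s+w_s=\Phi$.

Any other letter $s<k$ sees exactly one letter in each word of type 1 and in the longest word of type 3. So
$$u_t(s)\le\Phi+(8-F(8))X_s-(1-\theta)(1+w_{k-1})\le\Phi+6.32\cdot0.12-0.55\cdot1.45<\Phi.$$

For $t<k$ we have $u_t(k)=\theta(4+5\delta)$. Inequality (10) with $(m,b)=(4,1)$ gives
$$F(4)-4\theta\ge G(4)-4g(2)=6-10\chi\ge\tfrac94\delta\ge5\theta\delta.$$
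Here $6-10\chi-\frac94(10\chi-14\chi^2-1)$ is positive at $\chi=24/41$ and increases from there. Thus $u_t(k)\le F(4)\le\Phi$.

The total weight is at most $\Phi+0.13$, and the words of type 1 alone give $Y_t\ge0.55$. So $u_t(o)\le\Phi$, and the family is balanced.

*Value.* In the last round, $Y_k=(1-\eta)(1+X_{k-1})=2-1/Z$, and $\Phi\ge S$. For $t<k$,
$$Y_t=(1-\theta)(1+w_t)+(1-\eta)(X_t+X_{t-1}),$$
which we rewrite as
$$\Phi+Y_t=(2-\theta)\Phi-\delta'(1-\eta)X_t+x_{t-1},\qquad\delta'=\frac{(1-\theta)F(8)}{1-\eta}-1.$$
Since $1-\theta\le\chi$,
$$\delta'\le\delta+\frac{\chi(D+\tau)+(1+\delta)\eta}{1-\eta}\le\delta+0.64(D+\tau)+1.13\eta\le3\delta.$$
With $(1-\eta)X_t\le x_t+\eta$ and $x_t\le\delta$, this yields
$$\delta'(1-\eta)X_t\le\delta x_t+0.64\,\delta(D+\tau)+4.13\,\delta\eta.$$
On the other hand, $2-\theta=1+\chi-d(2)\ge3/2$ and $d(2)S\le2d(2)\le D$, so
$$(2-\theta)\Phi\ge S+1+\delta+0.5\,D+0.75\,\delta\tau+4.5\,\delta\eta.$$
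Combining these with (11) gives $\Phi+Y_t\ge S+2-1/Z$. Lemma 4 completes the proof. ∎

### D. Completing the proofs

*Proof of Theorem 1.* The rule $g$ is admissible by Lemma 1. Moves that do not lower the mover's utility do not lower $\phi$, so Lemma 2 gives the stated guarantee. Conversely, let $f$ be admissible. If $\delta=0$, then $\Lambda=1+S$, and (8) gives $\mathrm{PoB}(f,*)\le1/\Lambda$. If $\delta>0$, let $k\to\infty$ in Lemma 6. ∎

*Proof of Theorem 2.* Part (a) follows from Lemma 2 and (8) when $C\le C^\star$, and from Lemmas 3 and 7 when $C>C^\star$. Part (b) follows from Lemmas 2 and 6. Part (c) follows from (8), since $S=\infty$. Comparing with $P_1(C)=1/(1+S)$ gives the last assertion. ∎

*Proof of Corollary 1.* By (8) and Theorem 1, $1+S\le1/P_k(C)\le\Lambda$. For $1\le b\le m$, Lemma 1(1) gives
$$G(m)-G(b)\le\int_0^m\min\{g(b+1),1/x\}\,dx\le\frac{m\,g(b+1)}S+\ln S,$$
where we split the integral at $m/S$. Taking $\alpha=1/S$ in (2) now gives $\Lambda\le2+S+\ln S$.

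It remains to estimate $S$. We have $g(j)\ge\chi/j$ for $j<J$ and $g(j+1)\le\chi/j$, so $S=\chi\ln J+O(1)$. By (4), the conditions $g(J)>0=g(J+1)$ imply $(J-1)!<\chi/\varepsilon\le(J+1)!$ for $J\ge2$. Since $\varepsilon=e\Delta/C$, it follows that $\ln J\sim\ln\ln(1/\Delta)$. Finally, $\chi\to1/(e-1)$. ∎

## V. Numerical Values

The table evaluates the formulas of Section III.

| $C$ | $P_1$ | $P_2$ | $P_3$ | $P_*$ |
|---|---|---|---|---|
| $1/2$ | 0.50000 | 0.50000 | 0.50000 | 0.50000 |
| $3/5$ | 0.42857 | 0.42857 | 0.42857 | 0.42857 |
| $C^\star$ | 0.37266 | 0.37266 | 0.37266 | 0.37266 |
| $41/65$ | 0.35652 | 0.34985 | 0.34950 | 0.34948 |
| $1-1/e$ | 0 | 0 | 0 | 0 |

At $C=41/65$ the optimal rule is $g=(1,\frac{17}{41},\frac{10}{41},\frac6{41},0,\dots)$. Its price of anarchy is within $0.0014$ of the optimum, and it keeps the efficiency above $0.349$ at all times after the first round.

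## VI. Conclusion

In set covering games under round-robin best responses, the transient cost of a good price of anarchy persists for any fixed number of rounds. Later rounds add to that cost exactly when $C^\star<C<1-1/e$. The rules introduced in [1] for one round remain optimal when the stopping time is unknown, although their guarantee changes above $C^\star$. The exact value of $P_k(C)$ for fixed $k\ge2$ and $41/65<C<1-1/e$ remains open.
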